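# Diminishing returns of color changes in single machine scheduling with temperature and color setups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ jobs has a process temperature and one of $q$ colors. The jobs are to be sequenced with minimal total temperature change, subject to a budget on color changes. We ask whether this budget has diminishing returns, that is, whether the optimum is a convex function of it. If the first and last job are prescribed, the optimum stays within $2q+2$ color changes of its convex envelope, independently of $N$, and the linear dependence on $q$ is necessary. With free ends, the distance can be linear in $N$ even for two colors. We nevertheless solve the two-color problem with free ends exactly in $O(N\log N)$ time, whereas the previous algorithm searches a graph of cubic size. For every fixed $q$, the same time suffices if $2q$ additional color changes are allowed. Without this allowance, three colors are already as hard as a decision version of $(\min,+)$-convolution.

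## 1 Introduction

If the setup of a machine depends on the preceding job, sequencing becomes a traveling salesman problem, and efficient exact algorithms require special structure in the setups (cf. [1, 2]). One such structure occurs at the calender in flooring production. Each batch has a temperature and a color, heating costs energy, and a change of color requires cleaning. Leib, Finhold and Heller [3] gave a heuristic for the Pareto front of the two objectives. Leib, Heller and Kühn [4] minimized the temperature change for two colors and at most $\hat k$ color changes. They compute a shortest path in a graph with up to order $\hat kN^2$ nodes.

A planner also has to choose $\hat k$. If one further cleaning saves little energy, does it follow that many further cleanings save little per cleaning? This asks whether the Pareto front is convex, a question that seems not to have been raised for this model.

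We obtain three results. First, we determine how far from convex the front can be. Measured in color changes, the worst case is $\Theta(q)$ with prescribed ends and $\Theta(N)$ with free ends. For two colors and schedules from the coldest to the hottest job, the front is exactly convex in steps of two. Second, we use this structure to solve the problem of [4] in $O(N\log N)$ time, and the problem with $q$ colors in $2^{O(q\log q)}N\log N$ time with $2q$ additional color changes. Third, we show that an exact near-linear algorithm for three colors, or for the entire two-color front, would give substantially faster algorithms for $(\min,+)$-convolution.

Several of our tools have precedents. Shortest $k$-link paths in Monge graphs are convex in $k$ [5] and can be found in $O(n\log n)$ time [6]. Our two-color uncrossing argument is of the same kind, but the problem of [4] lacks this convexity because its ends are free. Combining two Lagrangian optima is familiar from budgeted matching [7], and our description of tours by a sweep follows [8, 9]. The algorithm joins the recursion for maximum subarrays [10] with matrix searching [11, 12]. The link between consecutive sums and convolution is known (cf. [13, 14]).

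Section 2 fixes the notation. Section 3 treats the shape of the front, Section 4 the algorithms, and Section 5 the remaining questions. Two constructions are deferred to the appendix.

## 2 Problem Description

The jobs $p_i=(t_i,c_i)$ are numbered so that $t_1\le\dots\le t_N$, and we call $i$ the *position* of $p_i$. The colors are $0,\dots,q-1$, where $q\ge2$, and all of them occur. As in [4], jobs of the same color have distinct temperatures.

A *schedule* $S$ is an ordering of all jobs, and a *step* is a pair of consecutive jobs. Let $T(S)$ be the sum of the absolute temperature differences over all steps. Let $C(S)$ be the number of steps between different colors. A *block* is a maximal sequence of consecutive jobs of one color.

**(P)** Given $\hat k\ge q-1$, find a schedule $S$ with $C(S)\le\hat k$ that minimizes $T(S)$.

The *front* is the function $f(k)=\min\{T(S): C(S)\le k\}$. For $u<v$, the front $f_{uv}$ is defined in the same way using only schedules from $p_u$ to $p_v$.

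Let $g$ be one of these fronts. Its *convex envelope* $\check g(k)$ is the least expected value of $T$ over all probability distributions on the relevant schedules under which the expected value of $C$ is at most $k$. The *defect* of $g$ is the least integer $s\ge0$ such that
$$g(k+s)\le \check g(k)\qquad\text{for all integers } k \text{ with } g(k)<\infty .$$
Thus defect $0$ means convexity, and the defect is always less than $N$.

We will use three elementary notions.

**Levels.** *Level* $i$ separates the positions $\le i$ from the positions $>i$. Put $\delta_i=t_{i+1}-t_i$ for $1\le i<N$, and $\delta_i=0$ otherwise. If $n_i$ steps of $S$ cross level $i$, then $T(S)=\sum_i n_i\delta_i$. For a schedule from $p_u$ to $p_v$, the number $n_i$ is odd exactly if $u\le i<v$.

**Walks.** A *walk* is a sequence of pairs (position, color) that contains every $(i,c_i)$. The values $T$ and $C$ are defined as for schedules. Keeping one occurrence of each $(i,c_i)$ gives a schedule and increases neither value. When a walk moves from one position to another in some color, it lists all intermediate positions in that color.

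**Gaps.** A *gap* of color $c$ is the interval between two consecutive temperatures of jobs of color $c$. It is *cut* by $S$ if no step between two jobs of color $c$ spans it. No block has jobs on both sides of a cut gap of its color. Hence
$$\text{the number of cut gaps is at most } C(S)+1-q. \tag{1}$$
Moreover, $S$ crosses a temperature at least as often as there are uncut gaps containing it in their interior.

Running times count arithmetic operations and comparisons. A sequence with values in $\mathbb R\cup\{\infty\}$ is *convex* if its finite entries are consecutive and have nondecreasing differences.

## 3 Theoretical Results

The following theorem answers the question of diminishing returns.

**Theorem 3.1.**

a) *For $q=2$, we have $f_{1N}(k-2)+f_{1N}(k+2)\ge2f_{1N}(k)$ whenever $f_{1N}(k-2)<\infty$. The defect of $f_{1N}$ is at most $1$.*

b) *For every $q$ and all $u<v$, the defect of $f_{uv}$ is at most $2q+2$.*

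c) *There is a constant $\gamma>0$ such that, for arbitrarily large $q$, some instance has a front $f_{1N}$ of defect at least $\gamma q$.*

d) *For arbitrarily large $N$, some two-color instance has a front $f$ of defect at least $(N-4)/16$.*

We begin with two colors. A sequence of integer *heights* $h_l,\dots,h_r$, indexed by levels, is *admissible* if for $l<i\le r$:

- $0\le h_i-h_{i-1}\le4$, and
- if $h_{i-1}=h_i$ is even, then $c_i\equiv h_i/2 \pmod 2$.

An even height $h$ represents heating in color $h/2 \bmod 2$. An odd height represents a detour during which the color changes.

A *profile* consists of levels $0\le l\le r\le N$ and an admissible sequence $h_l,\dots,h_r$ with $h_l$ and $h_r$ even. Its *cost* is $\sum_i m_i\delta_i$. Here $m_i=2$ for $i\notin[l,r]$, while for $i\in[l,r]$ we put $m_i=1$ if $h_i$ is even and $m_i=3$ if $h_i$ is odd. Its number of *changes* is
$$\mathbf 1[l>0]+\mathbf 1[r<N]+(h_r-h_l)/2 .$$

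**Lemma 3.2.** *Let $q=2$. Then $f(k)$ is the least cost of a profile with at most $k$ changes. The same holds for $f_{1N}(k)$ and profiles with $l=0$, $r=N$, $h_0\equiv2c_1$ and $h_N\equiv2c_N \pmod 4$. A profile can be converted into a schedule that is no worse in either objective in $O(N)$ time.*

*Proof.* Let a profile be given. For each odd $o$ between $h_l$ and $h_r$, define its *zone* as
$$\{i\in(l,r]: h_{i-1}\le o\le h_i\}.$$
This is a nonempty interval $[a,b]$ of positions, and $h_i=o$ exactly for $a\le i<b$. The zone of $o+2$ starts at $b$ or later.

We build a walk. If $l>0$, start at $l$, descend to $1$ in color $h_l/2+1 \bmod 2$, and change color. If $l=0$, start at $1$ in color $h_l/2\bmod 2$. Now ascend to $N$. For each zone $[a,b]$ in turn, on reaching $b$, return to $a$, change color, and resume the ascent. If $r<N$, finally change color at $N$ and descend to $r+1$.

Positions in a zone or outside $(l,r]$ are visited in both colors. At any other position $i$, the height $h_{i-1}=h_i$ is even, so the walk passes in color $c_i$. The walk crosses each level $1\le i<N$ exactly $m_i$ times and has the stated number of changes. For the profiles in the second assertion, it starts with $(1,c_1)$ and ends with $(N,c_N)$.

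Conversely, let $S$ be a schedule, and call level $i$ *thin* if $n_i=1$. If there is no thin level, the profile with $l=r=N$ has cost at most $T(S)$ and one change. Otherwise, reverse $S$ if necessary so that $p_1$ precedes $p_N$. The thin levels divide the positions into segments $(i,i']$, which $S$ processes one after another in increasing order.

Let $\chi(i)$ be the color of the $i$-th job of $S$, and put $\chi(0)=\chi(1)$. The *charge* of a segment $(i,i']$ is the number of color changes at steps that enter one of its jobs. It is congruent to $\chi(i')-\chi(i)$ modulo $2$, and the charges add up to $C(S)$.

If the first segment has positive charge and at least two jobs, let $l$ be the first thin level. Otherwise let $l=0$. If the last segment has positive charge and at least two jobs, let $r$ be the last thin level. Otherwise let $r=N$. Put $h_l=2\chi(l)$ and treat the segments $(i,i']$ between $l$ and $r$ in order.

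- If the charge is zero, keep the height constant. All jobs of the segment have color $\chi(i)$, so this is admissible.
- If the charge is positive, give the levels strictly between $i$ and $i'$ the height $h_i+1$. Put $h_{i'}=h_i+2$ for odd charge and $h_{i'}=h_i+4$ for even charge.

This maintains $h_i/2\equiv\chi(i)\pmod 2$ at the ends of segments. Each segment contributes at most its charge to the number of changes. A level of odd height is not thin and lies between two thin levels, so $n_i$ is odd and at least $3$. A level $1\le i<N$ outside $[l,r]$ has $n_i\ge2$. Hence the cost is at most $T(S)$.

If $S$ runs from $p_1$ to $p_N$, its first and last segments are single jobs. Then $l=0$ and $r=N$, with the required end heights. ∎

**Lemma 3.3.** *Fix levels $a<b$ and $x,y\in\{0,1,2,3\}$. Let $F(j)$ be the least value of $\sum_{a<i\le b}m_i\delta_i$ over admissible sequences with $h_a=x$ and $h_b=y+4j$. Then $F$ is convex.*

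*Proof.* Let $h$ and $h'$ attain $F(j)$ and $F(j')$, where $j+2\le j'$. The sequence $h+4$ is admissible. Consider the pointwise minimum and maximum of $h+4$ and $h'$. Their increments lie between $0$ and $4$.

If the minimum is constant from $i-1$ to $i$, then the sequence attaining it at $i$ is constant there with the same value. For the maximum, the same holds for the sequence attaining it at $i-1$. Thus the minimum and the maximum are admissible.

The minimum runs from $x$ to $y+4(j+1)$. The maximum, lowered by $4$, runs from $x$ to $y+4(j'-1)$. At every level the two new heights have the same parities as the two old ones, up to order. Therefore
$$F(j+1)+F(j'-1)\le F(j)+F(j'),$$
which proves both that the finite entries are consecutive and that $F$ is convex. ∎

For more colors we replace schedules by multigraphs on the positions. An *edge* $[a,b]$, with $a\le b$, joins $a$ to $b$, has length $t_b-t_a$, and *spans* the levels $a,\dots,b-1$. It either has a color or is *blank*. For $u<v$, a *$(u,v)$-plan* is a multiset $R$ of edges such that:

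i) every position $i$ lies in an edge of color $c_i$;

ii) the multigraph formed by the edges and their ends is connected;

iii) the number of edges spanning level $i$ is odd exactly if $u\le i<v$.

The *size* $|R|$ is the number of colored edges. The *length* $\ell(R)$ is the total length of all edges. A plan is *normal* if edges of equal color are disjoint, both ends of each colored edge are jobs of that color, and all blank edges have the form $[i,i+1]$ with multiplicity at most two.

**Lemma 3.4.**

a) *A schedule $S$ from $p_u$ to $p_v$ yields a $(u,v)$-plan of size $C(S)+1$ and length at most $T(S)$.*

b) *Every $(u,v)$-plan can be made normal without increasing its size or length.*

c) *A $(u,v)$-plan $R$ yields a schedule with $T\le\ell(R)$ and $C\le|R|-1$. It also yields a schedule from $p_u$ to $p_v$ with $T\le\ell(R)$ and $C\le|R|+1$.*

*Proof.* a) List $u$, then the smallest and largest position of each block in their order of occurrence, and finally $v$. Join the two entries of a block by an edge of its color. Join all other consecutive entries by blank edges. The edges form a trail from $u$ to $v$, which gives ii) and iii). The triangle inequality bounds the length.

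b) Subdividing an edge at positions inside it preserves ii), iii) and the length. Process the edges of each color in order of their left ends. Shrink each to the smallest interval containing those of its jobs of that color which no earlier edge of that color contains, and turn the removed parts into blank edges. If there is no such job, make the whole edge blank. Edges of equal color are now disjoint. Finally, subdivide the blank edges into edges $[i,i+1]$, delete blank loops, and delete two copies of a blank edge as long as at least three are present.

c) By iii), exactly $u$ and $v$ have odd degree. Hence there is an Euler trail from $u$ to $v$. Traversing its colored edges in their colors gives a walk with at most $|R|-1$ color changes. Placing $(u,c_u)$ in front and $(v,c_v)$ at the end adds at most two changes, and $T$ remains at most $\ell(R)$. ∎

The point of plans is that two of them can be cut at a common position and joined crosswise without losing connectivity.

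**Lemma 3.5.** *Let $K$ be an integer. Suppose a probability distribution on normal $(u,v)$-plans has expected size at most $K$ and expected length $\Lambda$. Then some $(u,v)$-plan has size at most $K+2q$ and length at most $\Lambda$.*

*Proof.* If some shortest normal plan has size at most $K$, take it. Otherwise, consider the lower convex hull of the finitely many points $(|R|,\ell(R))$ of normal plans. Between $K$ and $K+1$ it has slope $-\lambda$ for some $\lambda>0$. Thus there are normal plans $Q,Q'$ with $|Q|\le K<|Q'|$ that both minimize $\ell(R)+\lambda|R|$. Let $\mu$ be the minimum. By Lemma 3.4 b),
$$\ell(R)+\lambda|R|\ge\mu\qquad\text{for every }(u,v)\text{-plan }R. \tag{2}$$
In particular $\Lambda\ge\mu-\lambda K$. If $|Q'|\le K+2q$, then $Q'$ is as required. So assume $|Q'|>K+2q$.

Let $\beta_z$ be the number of colored edges of $Q$ with left end $\le z$ plus the number of colored edges of $Q'$ with left end $>z$. Then $\beta_0=|Q'|$ and $\beta_N=|Q|$. In a normal plan at most one colored edge starts at each position, so $|\beta_z-\beta_{z-1}|\le1$. Hence $\beta_z=K+q$ for some $1\le z<N$.

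Let $R$ consist of the following edges, with their colors retained:

- $[a,\min(b,z)]$ for each edge $[a,b]$ of $Q$ with $a\le z$;
- $[\max(a,z),b]$ for each edge $[a,b]$ of $Q'$ with $b>z$.

Condition i) is inherited from $Q$ for positions $\le z$ and from $Q'$ for the others. Condition iii) is inherited from $Q$ for levels $<z$ and from $Q'$ for the others.

Apart from omitted loops at $z$, the first family is the image of $Q$ under $i\mapsto\min(i,z)$, so it is connected. It has an edge ending at $z$, because some edge of $Q$ spans level $z$. Likewise, the second family is connected and has an edge starting at $z$. This proves ii), so $R$ is a plan.

Define the plan $R'$ by exchanging $Q$ and $Q'$ in this construction. At most $q$ colored edges of a normal plan span level $z$. Therefore
$$|R|\le\beta_z+q=K+2q,\qquad |R'|\le|Q|+|Q'|-\beta_z+q=|Q|+|Q'|-K .$$
Moreover $\ell(R)+\ell(R')=\ell(Q)+\ell(Q')$. Applying (2) to $R'$ gives
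$$\ell(R)\le 2\mu-\lambda(|Q|+|Q'|)-\mu+\lambda|R'|\le\mu-\lambda K\le\Lambda. \qquad ∎$$

For the lower bounds we first describe a family whose front is explicit.

**Lemma 3.6.** *Let each of $m+1$ temperatures carry one job of each of two colors. Suppose that the $m$ intervals between them have length at least $W$, and that all but at most one have length at most $2W$. Let $L$ be their total length, and let $M_j$ be the largest total length of $j$ consecutive intervals. Then*
$$f(k)=2L-M_{k-1}\qquad(2\le k\le m+1).$$

*Proof.* Choose $k-1$ consecutive intervals attaining $M_{k-1}$. Start at their lower end, descend to the lowest temperature, and change color. Ascend to the highest temperature, changing color at the $k-2$ temperatures between the chosen intervals. Change color at the top and descend to the upper end of the chosen intervals. This walk has $k$ changes and $T=2L-M_{k-1}$.

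Conversely, let $C(S)\le k$, and let $X$ be the set of intervals that $S$ crosses once. Each is a cut gap of some color, so (1) shows that $X$ has at most $k-1$ members. If $X$ is empty, then $T(S)\ge2L$. Otherwise let $Y$ be the set of other intervals between the first and last member of $X$. These are crossed at least three times. Writing $\|\cdot\|$ for total length, we get
$$T(S)\ge2L-\|X\|+\|Y\|.$$

Choose $|X|$ consecutive members of $X\cup Y$, including the interval longer than $2W$ if $X$ contains one. They omit some number $j$ of members of $X$ and include $j$ members of $Y$. Their total length is therefore at least $\|X\|-jW\ge\|X\|-\|Y\|$. Hence $\|X\|-\|Y\|\le M_{k-1}$. ∎

The second lower bound encodes vertex covers of an expander. Its proof is in the appendix.

**Lemma A.1.** *Let $d=200$. For every even $n\ge2$ there is an instance with $q=4dn+1$ colors in which $f_{1N}$ has defect greater than $n/(30d)$.*

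These lemmas give the theorem.

*Proof of Theorem 3.1.* a) Apply Lemma 3.3 with $a=0$, $b=N$, $x=2c_1$ and $y=2c_N$. By Lemma 3.2,
$$f_{1N}(k)=\min\{F(j): c_N-c_1+2j\le k\}.$$
The running minimum of a convex sequence is convex, which proves the inequality. Every schedule from $p_1$ to $p_N$ has $C\equiv c_N-c_1\pmod2$. So $f_{1N}$ agrees with its envelope on this residue class, and its defect is at most $1$.

b) Take a distribution attaining $\check f_{uv}(k)$. Lemma 3.4 a) and b) turn it into a distribution on normal plans of expected size at most $k+1$. Lemma 3.5 gives a plan of size at most $k+1+2q$ and length at most $\check f_{uv}(k)$. Now apply Lemma 3.4 c).

c) This follows from Lemma A.1.

d) In Lemma 3.6 take one interval of length $H>3n$, followed by $n$ intervals of length $1$ and then $n$ of length $2$. Thus $N=4n+4$. Averaging the budgets $2$ and $2n+2$ gives
$$\check f(n+2)\le2L-H-3n/2.$$
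On the other hand, $f(n+2+s)=2L-H-n-2s$ for $0\le s\le n$. The defect is therefore at least $n/4$. ∎

## 4 A Near-Linear Time Algorithm

By Theorem 3.1, a defect beyond $2q+2$ is caused only by the choice of the two ends. The algorithm separates the two ends by bisection and never combines their effects for more than one budget.

We use the following consequence of matrix searching [11, 12]. If $G$ is convex and $F$ is arbitrary, the $(\min,+)$-convolution
$$j\mapsto\min_{i}\,\bigl(F(i)+G(j-i)\bigr),$$
together with minimizers, can be computed in time linear in the two lengths. Infinite entries are handled by trimming $G$ and substituting a sufficiently large number in $F$. The lower convex envelope of a sequence also takes linear time.

A *phased graph* has layers $V_0=\{s\},V_1,\dots,V_n=\{t\}$ of at most $w$ nodes each. Arcs lead from one layer to the next. Each arc has a *length* and a *count* in $\{0,1\}$, and both are added along paths. Each node has a *phase* in $\{0,1,2\}$. The phase of $s$ is $0$, that of $t$ is $2$, and along each arc the phase stays the same or rises by one.

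The *type* of a path is its sequence of phases. A *mixture* is a probability distribution on paths with the same ends and the same type.

**Lemma 4.1.** *Let $K$ be an integer, and let $\mathrm{OPT}$ be the least length of an $s$–$t$ path of count at most $K$. In $O(w^3n\log n)$ time one can decide whether $\mathrm{OPT}$ is finite and, if so, do the following.*

a) *Find a type that admits a mixture of $s$–$t$ paths with expected count at most $K$ and expected length at most $\mathrm{OPT}$.*

b) *Find a path attaining $\mathrm{OPT}$, provided that all arcs with an end outside phase $1$ have count $0$, and that between any two nodes of phase $1$ the least path length is a convex function of the count.*

*Proof.* Bisect $[0,n]$ recursively. For an interval $[a,b]$ of the recursion, write $m$ for its midpoint, and let $x\in V_a$, $z\in V_m$, $y\in V_b$.

*Inner tables.* Proceeding bottom-up, we compute $F_{xy}(j)$ for $0\le j\le b-a$ whenever the phase of $y$ exceeds that of $x$ by $0$ or $1$. For $b=a+1$ the table is read off the arcs. Otherwise put
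$$F_{xy}(j)=\min_z\ \min_{j_1+j_2=j}\bigl(F_{xz}(j_1)+F_{zy}(j_2)\bigr), \tag{3}$$
where the phase of $z$ lies between those of $x$ and $y$. If $x$ and $y$ have the same phase, replace the result by its lower convex envelope.

The node $z$ has the same phase as $x$ or as $y$. So one of the two tables in (3) is convex, and each convolution takes linear time.

By induction, $F_{xy}(j)$ is at most the length of every $x$–$y$ path of count $j$. If finite, it is the expected length of a mixture with expected count $j$. Taking the envelope preserves this, because all paths between two nodes of the same phase have the same type.

*Outer tables.* Proceeding top-down, we compute a convex table $G_{xy}(j)$ for $0\le j\le b-a$ whenever $x$ has phase $0$ and $y$ has phase $2$. At the root, $G_{st}(j)=0$ for $j\le K$, and $G_{st}(j)=\infty$ otherwise. For $z$ of phase $2$, let $G_{xz}$ be the lower convex envelope of
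$$j\mapsto\min_y\ \min_{j'}\bigl(F_{zy}(j')+G_{xy}(j+j')\bigr),\qquad0\le j\le m-a. \tag{4}$$
For $z$ of phase $0$, define $G_{zy}$ symmetrically. After reversing $F_{zy}$, the inner minimum in (4) is a convolution with a convex sequence.

Consider pairs consisting of an $s$–$x$ path and a $y$–$t$ path. All such pairs have the same phases. By induction, $G_{xy}(j)$ is at most the total length of every pair of total count at most $K-j$. If finite, it is the expected length of a random pair with expected count at most $K-j$.

*Candidates.* For each interval and all $x,z,y$ of phases $0,1,2$, compute the number
$$\min_j\Bigl(F_{xz}(j)+\min_{j'}\bigl(F_{zy}(j')+G_{xy}(j+j')\bigr)\Bigr). \tag{5}$$
This takes linear time because $G_{xy}$ is convex. Each finite candidate is the expected length of a mixture of $s$–$t$ paths with expected count at most $K$. In particular, all candidates are infinite if $\mathrm{OPT}$ is.

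Now take an optimal path and descend from the root. Go to the left half if its node at the midpoint has phase $2$, and to the right half if it has phase $0$. The phases at the ends of the current interval remain $0$ and $2$. Since no arc skips a phase, we eventually meet a midpoint of phase $1$. The corresponding candidate is at most $\mathrm{OPT}$.

Take the least candidate. No envelope was taken in a table whose ends have different phases. Following the minimizers through these tables therefore locates both phase changes, and hence the type. Each interval requires $O(w^3(b-a))$ time. This proves a).

Under the assumptions of b), no envelope alters a table. Indeed, by induction the inner tables contain the true least path lengths, and for equal phases these are convex. Each outer table is constant for $j\le K$ and infinite beyond. Following all minimizers then yields an optimal path. ∎

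**Theorem 4.2.**

a) *For two colors, (P) can be solved in $O(N\log N)$ time.*

b) *For $q$ colors, a schedule $S$ with $T(S)\le f(\hat k)$ and $C(S)\le\hat k+2q$ can be computed in $2^{O(q\log q)}N\log N$ time.*

*Proof.* Sort the jobs first.

a) Enumerate the $16$ choices of $\chi,\psi,\alpha,\beta\in\{0,1\}$. For each choice we search the profiles with
$$h_l=2\chi,\qquad h_r\equiv2\psi\pmod4,\qquad \mathbf 1[l>0]=\alpha,\qquad\mathbf 1[r<N]=\beta.$$
Up to adding a multiple of $4$ to all heights, this includes every profile.

The graph has layers $-1,0,\dots,N+1$. Each layer $0,\dots,N$ contains a node *low* of phase $0$, the residues $0,1,2,3$ of phase $1$, and a node *high* of phase $2$. The first layer contains only *low* and the last only *high*. Between consecutive layers there are the following arcs:

- from *low* to *low* and from *high* to *high*;
- from *low* to residue $2\chi$ in layer $i$, if $\mathbf 1[i>0]=\alpha$;
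- from residue $2\psi$ in layer $i$ to *high*, if $\mathbf 1[i<N]=\beta$;
- from residue $x$ to residue $(x+\Delta)\bmod4$, for each admissible increment $\Delta$.

Arcs of the last kind have count $\lfloor(x+\Delta)/4\rfloor$, and all others have count $0$. An arc into layer $i$ has length $\delta_i$ if it ends in an even residue, $3\delta_i$ if it ends in an odd residue, and $2\delta_i$ otherwise.

Paths of count $j$ correspond to the chosen profiles with $\alpha+\beta+\psi-\chi+2j$ changes, and length equals cost. By Lemma 3.3 we may apply Lemma 4.1 b), with $w=6$ and
$$K=\lfloor(\hat k-\alpha-\beta-\psi+\chi)/2\rfloor.$$
Lemma 3.2 converts the best profile found into an optimal schedule.

b) We encode normal plans by a graph with layers $0,\dots,N$. A node of layer $i$ describes the edges spanning level $i$. It records the set $A$ of their colors, the number $b\in\{0,1,2\}$ of blank ones, and their partition into classes that are connected through positions $\le i$. It also carries a phase, and $|A|+b$ must be odd exactly in phase $1$. Layers $0$ and $N$ contain only the empty description, with phases $0$ and $2$. Thus $w=2^{O(q\log q)}$.

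An arc into layer $i$ describes what happens at position $i$. If no edge of color $c_i$ spans level $i-1$, such an edge starts at $i$ and the arc has count $1$. Otherwise the count is $0$. The edge of color $c_i$ may end at $i$ or continue, and all other colored edges continue. The old blank edges end, and up to two new ones start. The classes of all edges with an end at $i$ are merged. The phase stays or rises by one.

For $i<N$, the arc exists only if every class contains a continuing edge. For $i=N$, it exists only if there is one class and no edge continues. These conditions say precisely that the plan is connected. The length of the arc is $\delta_i$ times the number of edges spanning level $i$.

The $s$–$t$ paths are therefore the normal plans, with count equal to size. A type corresponds to a pair $(u,v)$, with phase $1$ on the layers $u,\dots,v-1$. For $K=\hat k+1$, Lemma 3.4 gives $\mathrm{OPT}=f(\hat k)$. Lemma 4.1 a) thus finds a pair $(u,v)$ for which Lemma 3.5 applies with $\Lambda\le f(\hat k)$.

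It remains to carry out that lemma. Delete all nodes whose phase disagrees with this type. Compute a shortest path, breaking ties by smallest count. If its count is at most $K$, it is the desired plan.

Otherwise compute the inner tables again, treating all nodes as having one phase. The root table $F$ is convex, lies below all paths, and is attained by mixtures. Hence it is the lower convex hull used in Lemma 3.5. Put $\lambda=F(K)-F(K+1)$. Two shortest path computations for length plus $\lambda$ times count, with ties broken by smallest and by largest count, give $Q$ and $Q'$. The construction in Lemma 3.5 and the conversion in Lemma 3.4 c) take $O(qN)$ time. The resulting schedule has at most $\hat k+2q$ color changes. ∎

The bound in a) is optimal in decision tree models, since an optimal schedule for $\hat k=N-1$ sorts the temperatures. The next theorem explains why we compute a single point of the front, and why b) allows additional color changes. It uses the following construction, proved in the appendix.

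**Lemma A.2.** *Given sequences $a^1,a^2,a^3\in\{0,\dots,W\}^{n+1}$, indexed from $0$, one can construct in $O(n)$ time a three-color instance of (P) with integer temperatures of size $O(n(W+1))$ whose optimal value determines*
$$\omega=\min\{a^1_i+a^2_j+a^3_l: i+j+l=n\}.$$

**Theorem 4.3.** *Let $1<\alpha\le2$, and let all temperatures and sequence entries be polynomially bounded integers.*

a) *Fix $q\ge2$. The entire front $f$ of instances with at most $q$ colors can be computed in $O(N^\alpha)$ time if and only if $(\min,+)$-convolution of length $n$ can be computed in $O(n^\alpha)$ time.*

b) *If (P) with three colors can be solved in $O(N^\alpha)$ time, then one can decide in $O(n^\alpha)$ time whether given sequences satisfy $a_i+b_j\ge e_{i+j}$ for all $i+j\le n$.*

*Proof.* After shifting the sequences, we may assume that their entries lie in $[0,W]$ with $W\ge1$.

a) Let $a_0,\dots,a_n$ and $b_0,\dots,b_n$ be given. In Lemma 3.6 take a central interval of length $H>8nW$. Give the $i$-th interval to its left the length $3W+a_{i-1}-a_i$, and the $j$-th interval to its right the length $3W+b_{j-1}-b_j$. These lengths lie in $[2W,4W]$. Every best choice of consecutive intervals contains the central one. Hence
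$$f(s+2)=2L-H-3Ws-a_0-b_0+\min_{i+j=s}(a_i+b_j),$$
so the front determines the convolution.

Conversely, use the graph from Theorem 4.2 b), and apply (3) to all pairs of nodes without taking envelopes. Then $f(k)=\min_{j\le k+1}F_{st}(j)$. Each interval requires a constant number of convolutions. Use the quadratic algorithm on intervals shorter than $N^{\alpha-1}$. On longer intervals the entries are polynomially bounded in the interval length, and we use the assumed algorithm. The total time is $O(N^\alpha)$.

b) Apply Lemma A.2 with $a^1=a$, $a^2=b$ and $a^3_l=W-e_{n-l}$. All inequalities hold exactly if $\omega\ge W$. ∎

Up to signs, the problem in b) is MaxConv UpperBound of [14]. By [14, Theorem 7], an $O(n^\alpha)$ algorithm for it computes convolutions in time $n^{1+\alpha/2}$ up to logarithmic factors. An exact near-linear algorithm for three colors would therefore bring the exponent of convolution down to $3/2$, which to our knowledge is far beyond current methods.

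Theorem 4.3 is not a quadratic lower bound. Alman and Vassilevska Williams [15] recently gave a truly subquadratic algorithm for $(\min,+)$-convolution, and part a) transfers such improvements to the entire front.

## 5 Outlook

Once the ends of the schedule are fixed, color changes have diminishing returns up to a shift of order $q$. Choosing the ends can destroy this property, but for a single budget the choice can be made in near-linear time.

The constants in Theorem 3.1 b) and c) are far apart, and we do not know the largest possible defect for three colors. On the algorithmic side, Theorem 4.2 uses six additional color changes for three colors, while Theorem 4.3 is an obstacle to using none. It remains open whether one suffices for near-linear time. A further question is whether a bound on the defect independent of $N$ survives when the cleaning effort depends on the ordered pair of colors.

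## A Appendix

### Proof of Lemma A.1

*The graph.* Take the union of $d=200$ independent random perfect matchings between two sets of $n$ vertices. Two fixed sets of size at least $n/10$ on opposite sides are nonadjacent with probability at most $0.9^{dn/10}$. Since $4^n\cdot0.9^{20n}<1$, there is an outcome in which all such pairs are adjacent.

Duplicate every right vertex of this outcome. The resulting multigraph has $n$ left vertices of degree $2d$ and $2n$ right vertices of degree $d$. We call its $2dn$ edges *links*. Every vertex cover with $x$ left and $y$ right vertices satisfies
$$2x+y\ge2n,\qquad\text{and}\qquad x>0.9n\ \text{ or }\ y>1.8n. \tag{6}$$
The first statement counts links, and the second follows from the choice of the outcome.

*The instance.* All intervals below have integer ends. Each vertex receives an interval, its *window*, divided into consecutive *tiles*, one per incident link. Tiles have length $4d+1$ at left vertices and $4d+3$ at right vertices. Each link $e$ receives two *buffers* of length $4d$, one below and one above all windows. Their midpoints are $s_e$ and $s'_e$. All windows and buffers are pairwise disjoint and lie in the interior of an interval $I$ of positive temperatures.

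A *root color* has a job at every integer of $I$ that is not in the interior of a window. Each link $e$ has two colors $e'$ and $e''$. Both have a job at every integer of $[s_e,s'_e]$, except that $e'$ has none in the interiors of the two tiles of $e$.

There are $q=4dn+1$ colors. Every gap is a window, a tile, or a gap of length one. The number $m(\tau)$ of gaps containing a noninteger $\tau\in I$ is odd. Put $T_0=\int_I m(\tau)\,d\tau$.

*Two schedules.* Choose one side of the graph and ascend through the root jobs. At each window of the chosen side, treat its tiles in increasing order. For the tile $[a,b]$ of link $e$, process $e'$ from $a$ down to $s_e$, then $e''$ from $s_e$ up to $s'_e$, and then $e'$ from $s'_e$ down to $b$.

Every link is treated once. The pair $(T,\ C+1-q)$ equals
$$\bigl(T_0-4dn(4d+1),\ 2dn+n\bigr)\quad\text{or}\quad\bigl(T_0-4dn(4d+3),\ 2dn+2n\bigr)$$
for the left or right side, respectively. Let $(\bar T,\bar\kappa)$ be the average of these pairs, so $\bar\kappa=2dn+3n/2$.

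Let $s$ be the defect of $f_{1N}$. By Lemma 3.4 there is a normal $(1,N)$-plan $R$ with $\ell(R)\le\bar T$ and $\kappa:=|R|-q\le\bar\kappa+s$. Define
$$E=\frac{\ell(R)-T_0}{2}+4d\kappa-2dn=\frac{\ell(R)-\bar T}{2}+4d(\kappa-\bar\kappa). \tag{7}$$
We will show that $E$ controls how far $R$ is from encoding a small vertex cover.

*Counting cuts.* Call a gap cut if it lies in no edge of its color. By normality exactly $\kappa$ gaps are cut. Let $X$ be the set of vertices whose windows are cut, with $x$ left and $y$ right vertices. Let $a$ be the number of uncut tiles in these windows. Call a cut gap *stray* if it has length one or is a tile in an uncut window, and let $z$ be the number of stray gaps. Then
$$\kappa=(2d+1)x+(d+1)y-a+z. \tag{8}$$

Call a link *clean* if no cut gap has one of its two colors or lies in one of its buffers. Let $\rho$ be the number of clean links. A link that is neither covered by $X$ nor clean is spoiled by a stray gap, and each stray gap spoils at most two links. Thus $X$ leaves at most $2z+\rho$ links uncovered.

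Let $e$ be clean. Each of its colors has a single edge, from temperature $s_e$ to $s'_e$. No other colored edge has an end in the interior of its buffers.

Suppose each of the four half-buffers of $e$ contains a noninteger temperature spanned by no blank edge. Consider the positions lying between the two chosen temperatures of either buffer. No edge joins these positions to the remaining ones, which contradicts connectivity. So one half-buffer is spanned throughout by blank edges. By parity there are two of them at each noninteger temperature of this half-buffer. This adds length $4d$ to the $m(\tau)$ colored edges there.

At every noninteger $\tau$, parity forces at least $m(\tau)-2\lfloor j/2\rfloor$ edges, where $j$ is the number of cut gaps containing $\tau$. The value $\lfloor j/2\rfloor$ is at most the number of cut unit gaps containing $\tau$, plus one if $\tau$ lies in both a cut window and a cut tile. Integrating gives
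$$\frac{\ell(R)-T_0}{2}\ge-2d(4d+1)x-d(4d+3)y+(4d+1)a-z+2d\rho .$$
With (7) and (8), this becomes
$$E\ge d(2x+y-2n)+a+(4d-1)z+2d\rho .$$

*Conclusion.* Extend $X$ to a vertex cover by adding $r\le2z+\rho$ right vertices. Put $y'=y+r$ and $\sigma=2x+y'-2n$. By (6) we have $\sigma\ge0$, and hence
$$E\ge d\sigma+a+(2d-1)z+d\rho\ge0 .$$
Equation (8) now reads $\kappa-2dn=x+y'+d\sigma+z-(d+1)r-a$. Therefore
$$x+y'-2E\le\kappa-2dn\le x+y'+E. \tag{9}$$

From (7) and $E\ge0$ we obtain $E\le4ds$ and
$$1.5n\le\kappa-2dn\le1.5n+s.$$
If $x>0.9n$, then $x+y'=2n+\sigma-x<1.1n+E$, and (9) yields $0.4n<8ds$. Otherwise $y'>1.8n$ by (6), and (9) yields $0.3n<(8d+1)s$. In both cases $s>n/(30d)$. ∎

### Proof of Lemma A.2

Let $n\ge1$, and put $m=3n$, $V=3W+1$ and $M=10V$. For $s\in\{1,2,3\}$ and $0\le r\le m$, define $A_s(r)=a^s_{r/3}$ if $3$ divides $r$, and $A_s(r)=V$ otherwise. Since $\omega<V$,
$$\omega=\min\{A_1(r_1)+A_2(r_2)+A_3(r_3): r_1+r_2+r_3=m\},$$
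and this minimum is attained at multiples of $3$.

*The instance.* Take three adjacent temperature intervals $[\theta_{s-1},\theta_s]$. The $s$-th consists of consecutive intervals $J_{s,0},\dots,J_{s,m}$ with lengths
$$|J_{s,0}|=3M-A_s(0),\qquad|J_{s,r}|=M+A_s(r-1)-A_s(r)\quad(r\ge1).$$

Colors are read modulo $3$. Place jobs of color $s+r$ at both ends of $J_{s,r}$ and at the points dividing it into six equal parts. Add jobs so that all three colors occur at each of $\theta_0,\dots,\theta_3$. With $D=\theta_3-\theta_0$ and $H=4D$, add the two extreme jobs $(\theta_0-H,0)$ and $(\theta_3+H,1)$. A translation and multiplication by $6$ make all temperatures positive integers.

We claim that, before this scaling,
$$f(m+8)=2H+3D-2\bigl(M(m+9)-\omega\bigr). \tag{10}$$

*Upper bound.* Choose multiples $r_1,r_2,r_3$ of $3$ attaining $\omega$. Start at the coldest job and ascend to $\theta_0$. There use the colors $0,2,1$ in this order.

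For $s=1,2,3$, traverse $J_{s,0},\dots,J_{s,r_s}$, each in its own color. This ends in color $s$. Continue to $\theta_s$, return to the upper end of $J_{s,r_s}$ in color $s+2$, and ascend to $\theta_s$ in color $s+1$. Finish at the hottest job.

The walk has $2+\sum_s(r_s+2)=m+8$ changes. Within $[\theta_0,\theta_3]$ it crosses a set of length $M(m+9)-\omega$ once and the rest three times. This gives the upper bound in (10).

*Lower bound.* A schedule whose ends are not the two extreme jobs has $T\ge3H>2H+3D$. So let $S$ have these ends and $C(S)\le m+8$. All crossing numbers are odd. Hence
$$T(S)\ge2H+3D-2\tau,$$
where $\tau$ is the length of the part of $[\theta_0,\theta_3]$ crossed once. By (1), at most $m+6$ gaps are cut.

Inside $J_{s,r}$, the gaps of its own color are *short*, of length at most $M/2$. The other two colors have the *long* gaps $J_{s,r-1}\cup J_{s,r}$ and $J_{s,r}\cup J_{s,r+1}$, where $J_{s,-1}$ and $J_{s,m+1}$ are empty.

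A temperature crossed once lies in at least two cut gaps. It therefore lies in a cut short gap, or in some $J_{s,r}$ whose two long gaps are both cut. Group the intervals of the latter kind into maximal series $J_{s,r},\dots,J_{s,r'}$. Such a series uses $r'-r+2$ long gaps, and different series use different gaps.

To bound $\tau-M(m+6)$, subtract $M$ for each of the $m+6$ available cuts. The contributions are as follows.

- A series with $r=0$ contributes $M-A_s(r')$.
- A series with $r>0$ contributes at most $V-M\le-M/2$.
- A cut short gap contributes at most $-M/2$.
- Every other available cut, used or not, contributes $-M$.

Suppose there are three series with $r=0$ and no other contribution. Then their last indices add up to $m$, and the total is at most $3M-\omega$. In every other case the total is at most $3M-M/2\le3M-\omega$. Thus $\tau\le M(m+9)-\omega$, which proves (10). ∎

## Glossary

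| Symbol | Meaning |
|---|---|
| $N$, $q$ | numbers of jobs and colors |
| $p_i=(t_i,c_i)$ | job at position $i$ in temperature order |
| $\delta_i$ | temperature difference across level $i$ |
| $T(S)$, $C(S)$ | temperature change and number of color changes of $S$ |
| $f$, $f_{uv}$ | fronts with free ends and with ends $p_u,p_v$ |
| $\check g$ | convex envelope of the front $g$ |
| $h_i$ | height of a profile at level $i$ |
| $\lvert R\rvert$, $\ell(R)$ | number of colored edges and length of a plan |
| $F_{xy}$, $G_{xy}$ | inner and outer tables of the algorithm |
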